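\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\T}{\mathbb T^d}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bp}{\mathbf p}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}

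\title{Wasserstein Parallel Trends Lose One Derivative per Period:\\ Minimax Rates and Well-Posedness in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein Parallel Trends predicts how a treated population would have evolved by parallel transporting the velocity of a control population through the space of probability measures. We determine how accurately this counterfactual can be recovered from samples, on the flat torus of dimension $d\ge2$. If the observed densities have H\"older smoothness $s>K$, the minimax Wasserstein risk for the counterfactual $K$ periods ahead has exact order $n^{-(s+1-K)/(2s+d)}$. Thus every period costs one derivative. The loss comes from the curvature of Wasserstein space, and it occurs near every smooth admissible trajectory, even when the control is known. For $s<K$, arbitrarily small $C^s$ perturbations of the data leave no parallel counterfactual at all. We then show that the accumulation disappears in continuous time. The continuous-time parallel trends equation is locally well posed, its flow is bi-Lipschitz in the Wasserstein distance, and its solution can be estimated at rate $n^{-s/(2s+d)}$ at every horizon on which it stays regular. Finally, we prove a $\sqrt n$ limit law for the one-period counterfactual in a negative Sobolev space, which gives confidence intervals and pre-trend tests.
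\end{abstract}

\tableofcontents

\section{Introduction}

Populations of cells, firms or households are often observed through independent samples taken at a few dates. To measure the effect of an intervention on such a population, one needs the distribution that it would have reached without the intervention. \citet{saidi2026} proposed a geometric construction of this distribution. At each date, the velocity of a control population is parallel transported along the Wasserstein geodesic to the current counterfactual, which then moves with the transported velocity. The resulting identifying assumption, Wasserstein Parallel Trends, extends Difference-in-Differences from means to multivariate distributions.

The existing guarantees for this method concern known population distributions. \citet{saidi2026} leave rates of convergence, optimality and limit laws as open problems. Their stability theorem says that parallel transport is Lipschitz in $W_2$ with respect to its destination. This suggests that errors grow by a constant factor per period, so that the counterfactual is as easy to estimate as the observed distributions. However, the theorem assumes a class on which $W_2$ controls the $W^{1,\infty}$ distance between densities. Because of rapidly oscillating perturbations, no class containing a H\"older ball has this property.

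Our main result shows that the nonparametric problem behaves differently. With $n$ observations from each of the observed $s$-smooth densities, the minimax $W_2$ risk for the counterfactual $K<s$ periods ahead is
\[
\asymp\ n^{-\frac{s+1-K}{2s+d}}
\]
(Theorem~\ref{thm:minimax}). The horizon therefore enters the exponent. The lower bound holds in every neighborhood of every smooth admissible trajectory. The map from the data to the counterfactual has exact H\"older exponent $1-K/(s+1)$ in $W_2$ (Theorem~\ref{thm:holder}), and for $s<K$ the counterfactual need not exist (Theorem~\ref{thm:break}). The cause is that the linearization of one period is a first-order operator. We compute its principal symbol from the vector field that carries the sectional curvature of Wasserstein space, and we prove that the symbol is generically nonzero.

The symbol also indicates a remedy. It is purely imaginary, so a period acts on oscillations like an explicit Euler step for a hyperbolic equation. Such a step amplifies high frequencies, although the equation itself does not. We prove that the continuous-time version of Wasserstein Parallel Trends has a unique local solution, and that its error exponent does not deteriorate with the horizon (Theorem~\ref{thm:ct} and Corollary~\ref{cor:ct}). We also obtain $\sqrt n$ inference for smooth contrasts of the one-period counterfactual (Theorem~\ref{thm:clt}).

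Several lines of work bear on these results. Wasserstein parallel transport was derived formally by \citet{lott2008} and constructed by \citet{ambrosio2008} and \citet{gigli2012}, whose Lagrangian viewpoint we use. In statistics, it was used for univariate distributions by \citet{petersen2019} and \citet{chen2023}. On an interval it is just composition with a monotone map, and the curvature term studied here vanishes. For $d\ge3$, the rate $n^{-(s+1)/(2s+d)}$, which is our formula at $K=0$, is the minimax rate for densities in $W_2$ \citep{niles2022} and for optimal transport maps \citep{hutter2021,manole2024}. Our estimates for Brenier potentials follow the duality argument of the last two papers and the linearization of the Monge--Amp\`ere equation in \citet{loeper2005}, \citet{manole2023} and \citet{gonzalez2024}.

The closest statistical work is \citet{saidi2026b}. It proves $\sqrt n$ limits for parallel transport in the regularized Sinkhorn geometry, used as a surrogate for the Wasserstein geometry, by linearizing a differential equation in a Banach space. \citet{bhattacharjee2026} give a test for a two-period distributional Difference-in-Differences model built on optimal transport. To our knowledge, no minimax rate was known for multivariate Wasserstein parallel transport itself, and no existence theorem for parallel trends in continuous time.

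Section~\ref{sec:background} fixes the model. Section~\ref{sec:pt} studies a single parallel transport. Section~\ref{sec:est} contains the minimax rates, the continuous-time theory and the limit law. The proofs are in the appendices.

\section{Setup and Background}\label{sec:background}

We work on $\T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, the setting of the stability theory in \citet{saidi2026}, and we identify measures with their densities. An unmarked norm $\|\cdot\|$ is the $L^2(\T)$ norm. The H\"older exponents $s$ and $\sigma$ are always positive and \emph{not integers}. Let $\cD^s(L)$ be the set of probability densities with $\|p\|_{C^s}\le L$ and $p\ge1/L$. We write $\cG=\{\nabla u:u\in H^1(\T)\}$. Constants may depend on the fixed parameters of a statement, but never on $n$ or on the oscillation scale $h$.

\subsection{Optimal Transport}

We use the following result of \citet{cordero1999}, which rests on Caffarelli's regularity theory. For the uniformity of the constants, see \citet[Section 2.2]{manole2024}.

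\begin{thm}[Optimal maps on the torus]\label{thm:reg}
A map is optimal between a positive density $p$ and its image $q$ exactly when it has the form $T_{p\to q}=\id+\nabla\phi$, with $\phi$ periodic and $|x|^2/2+\phi$ convex. If $p,q\in\cD^s(L)$, then $T=T_{p\to q}$ satisfies, for some $C=C(s,L,d)$,
\[
\|\nabla\phi\|_{C^{s+1}}\le C,\qquad DT\succeq C^{-1}I,\qquad q(T)\det DT=p.
\]
\end{thm}

For densities bounded above and away from zero we have \citep{peyre2018}
\begin{equation}\label{eq:peyre}
W_2(p,q)\asymp\|p-q\|_{H^{-1}}.
\end{equation}
Let $J_N$ be the projection onto Fourier frequencies of length at most $N$. Jackson's inequality $\|f-J_Nf\|\lesssim N^{-\sigma}\|f\|_{C^\sigma}$ gives
\begin{equation}\label{eq:interp}
\|f\|\lesssim\|f\|_{H^{-1}}^{\sigma/(\sigma+1)}\|f\|_{C^\sigma}^{1/(\sigma+1)}.
\end{equation}
We also use that, by compactness, $L^2$ convergence in a bounded subset of $C^\sigma$ implies convergence in every H\"older norm of lower order.

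\subsection{Wasserstein Parallel Trends}

\noindent\textbf{Parallel Transport.} At a density bounded above and away from zero, the Wasserstein tangent space is $\cG$. The geodesic from $p$ to $q$ is $(F_\tau)_\#p$, where $F_\tau=\id+\tau\nabla\phi$ and $\tau\in[0,1]$. A dot will always denote $\partial_\tau$. Following \citet{ambrosio2008}, a family $w_\tau\in\cG$ is \emph{parallel} if $W_\tau=w_\tau\circ F_\tau$ is absolutely continuous in $L^2(p)$ and $\dot W_\tau$ is orthogonal in $L^2(p)$ to $\{U\circ F_\tau:U\in\cG\}$. We then write $w_1=\PT_{p\to q}(w_0)$.

\medskip
\noindent\textbf{The Counterfactual.} The \emph{data} $\bp=(p_0,\dots,p_K,q_0)$ consist of the control densities at $K+1$ dates and the baseline density of the treated population. For $0\le k<K$, set
\begin{equation}\label{eq:rec}
v_k=T_{p_k\to p_{k+1}}-\id,\qquad w_k=\PT_{p_k\to q_k}(v_k),\qquad q_{k+1}=(\id+w_k)_\#q_k.
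\end{equation}
The Wasserstein Parallel Trends assumption of \citet{saidi2026} says that the counterfactual laws obey \eqref{eq:rec} and that $w_k$ is the Wasserstein logarithm of $q_{k+1}$ at $q_k$. By Theorem~\ref{thm:reg}, the second requirement means $I+Dw_k\succeq0$. We ask for a margin in this inequality.

\begin{defn}[Admissible data]
The data are \emph{$\kappa$-admissible} if $w_k\in C^1$ and $I+Dw_k\succeq\kappa I$ for all $k<K$. They are \emph{admissible} if this holds for some $\kappa>0$. For $s>K$, the model $\cM^s_K(L,\kappa)$ consists of all $\kappa$-admissible data in $\cD^s(L)^{K+2}$.
\end{defn}

We observe independent samples of size $n$ from each of the $K+2$ densities. Distances between data are summed over the components, and \emph{smooth} data have positive $C^\infty$ components.

\section{Parallel Transport}\label{sec:pt}

In this section we consider one period. Let $p$ and $r$ be consecutive control densities and let $q$ be the current counterfactual. Write
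\[
T=T_{p\to q},\quad A=DT,\quad v=T_{p\to r}-\id,\quad w=\PT_{p\to q}(v),\quad G=(\id+w)\circ T,
\]
so that the next counterfactual is $G_\#p$.

\subsection{Lagrangian Form}

For a bounded, symmetric and uniformly positive matrix field $a$, let $S_af$ be the unique $U\in\cG$ with $\dv(aU-f)=0$. Put
\[
A_\tau=(1-\tau)I+\tau A,\qquad a_\tau=pA_\tau^{-2},\qquad b_\tau=p(A-I)A_\tau^{-3}.
\]

\begin{prop}[Lagrangian form]\label{prop:lag}
Let $p,q\in\cD^\sigma(L)$ and $v\in\cG\cap C^\sigma$. The parallel field starting at $v$ is given by $W_\tau=A_\tau^{-1}U_\tau$, where
\begin{equation}\label{eq:ode}
\dot U_\tau=S_{a_\tau}(b_\tau U_\tau),\qquad U_0=v.
\end{equation}
The $C^\sigma$ norms of $U_\tau$, $\dot U_\tau$ and $w=W_1\circ T^{-1}$ are at most $C\|v\|_{C^\sigma}$.
\end{prop}

The proof is in Appendix~\ref{app:lag}. The coefficients of \eqref{eq:ode} involve $p$ and $DT$. This is why the proposition gives $w$ only the regularity of a density, one derivative less than a Brenier map has.

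\subsection{Stability and Linearization}

We mark the objects of a second triple with primes, and write $\delta X=X'-X$ for any object $X$.

\begin{thm}[Stability of one period]\label{thm:step}
Let $(p,r,q)$ and $(p',r',q')$ lie in $\cD^\sigma(L)^3$. Put $\bd=(\delta p,\delta r,\delta q)$, $\beta=\min(\sigma,1)$, and
\[
\varepsilon=\|\bd\|+\|\bd\|_{H^{-1}}^\beta,\qquad \omega=\|\delta p\|_\infty+\|\delta T\|_{C^1}+\|\delta v\|_{C^1}.
\]
\begin{enumerate}
\item We have $\|\delta T\|+\|\delta v\|\lesssim\|\bd\|_{H^{-1}}$, and
\[
\|\delta A\|+\|D\delta v\|+\|\delta G\|+\|\delta w\|\lesssim\varepsilon,\qquad \|\delta w\circ T-\delta G\|\lesssim\|\bd\|_{H^{-1}}^\beta.
\]
\item If $\sigma>1$ and $0<\alpha<\min(\sigma-1,1)$, then $\omega\lesssim\|\bd\|_{C^\alpha}$.
\item Suppose also that $p,r,q\in C^s$ for some $s>2$. There are $L^2$-bounded linear maps $\cX$ and $\cL$, depending only on $(p,r,q)$, such that
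\[
\|\delta A-\cX\bd\|+\|\delta G-\cL\bd\|\lesssim\omega\varepsilon+\|\bd\|_{C^\beta}\|\bd\|_{H^{-1}}^\beta.
\]
The constant here may depend on the $C^s$ norms of $p,r,q$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:step}. For $\sigma>1$ we have $\varepsilon\asymp\|\bd\|$, so parallel transport is Lipschitz with respect to the $L^2$ distance between densities.

\subsection{The Response to Oscillations}

Now let $(p,r,q)$ be smooth and perturb only $q$. We abbreviate $\cX(0,0,g)$ and $\cL(0,0,g)$ to $\cX g$ and $\cL g$. For $\xi\in\mathbb R^d\setminus\{0\}$ define
\begin{equation}\label{eq:chi}
e_\tau(x,\xi)=\frac{A_\tau(x)^{-1}\xi}{|A_\tau(x)^{-1}\xi|},\qquad
\chi(x,\xi)=\int_0^1\tau\,\frac{\xi\cdot A_\tau(x)^{-1}\xi}{\xi\cdot A(x)^{-1}\xi}\;e_\tau(x,\xi)\cdot\dot W_\tau(x)\,d\tau.
\end{equation}
Let $\Psi^j$ be the class of sums of a classical pseudodifferential operator of order $j$ and an operator that is bounded from $H^l$ to $H^{l-j+1}$ for every real $l$. Principal symbols in these classes multiply under composition and transform as functions on the cotangent bundle under diffeomorphisms \citep[Section 18.1]{hormander1985}. We refer to them simply as symbols.

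\begin{prop}[Symbol of parallel transport]\label{prop:symbol}
As operators acting on $\gamma=(g/q)\circ T$, the maps $\cX g$ and $\cL g$ belong to $\Psi^0$, with respective symbols
\[
-\frac{\xi\xi^\top}{\xi\cdot A^{-1}\xi}\qquad\text{and}\qquad-\chi(x,\xi)\,e_1(x,\xi).
\]
For fixed $p,q$ and initial velocity $v=\nabla u$, the map $u\mapsto\dot W_\tau$ belongs to $\Psi^1$, uniformly in $\tau$, with symbol $i|\xi|\,\dot e_\tau(x,\xi)$.
\end{prop}

The proof is in Appendix~\ref{app:symbol}. The quantity $3\|\dot W_\tau\|_{L^2(p)}^2$ is the unnormalized sectional curvature of the plane spanned by the geodesic and the transported field \citep{otto2001,lott2008}, so $\chi$ is a curvature effect. To see what it does, consider a density oscillation of amplitude $\epsilon$ and wavelength $h$. It has $W_2$ size $\epsilon h$. Where $\chi\ne0$, it changes the velocity by order $\epsilon$, and hence the next density by order $\epsilon/h$.

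\section{Estimating Counterfactual Dynamics}\label{sec:est}

\subsection{Minimax Rates}

We first identify the modulus of continuity of the counterfactual.

\begin{thm}[Sharp stability]\label{thm:holder}
Let $s>K\ge1$.
\begin{enumerate}
\item There is $c=c(s,K,L,\kappa,d)>0$ with the following property. If $\bp\in\cM_K^s(L,\kappa)$, $\bp'\in\cD^s(L)^{K+2}$ and $\|\bp-\bp'\|\le c$, then $\bp'$ is $\kappa/2$-admissible. Moreover, for $1\le k\le K$ we have $q_k,q_k'\in\cD^{s-k}(C)$ and
\[
W_2(q_k,q_k')+\|w_{k-1}-w_{k-1}'\|\lesssim\|\bp-\bp'\|^{\frac{s+1-k}{s}}\lesssim W_2(\bp,\bp')^{1-\frac{k}{s+1}}.
\]
\item On any $C^s$ neighborhood of any smooth admissible data, neither $\bp\mapsto q_K$ nor $\bp\mapsto w_{K-1}$ is H\"older continuous with respect to $W_2(\bp,\bp')$ with an exponent larger than $1-K/(s+1)$.
\end{enumerate}
\end{thm}

Our estimator is of plug-in type. Estimate each observed density by its empirical Fourier series up to frequency $n^{1/(2s+d)}$, and project the result in $L^2$ onto the closed convex set $\cD^s(L)$. Call the resulting data $\hat\bp$. If $\hat\bp$ is $\kappa/2$-admissible, obtain $\hat q_K$ and $\hat w_{K-1}$ from \eqref{eq:rec}. Otherwise set $\hat q_K=1$ and $\hat w_{K-1}=0$.

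\begin{thm}[Minimax rates]\label{thm:minimax}
Let $d\ge2$ and $s>K\ge1$, and put $\rho_n=n^{-(s+1-K)/(2s+d)}$.
\begin{enumerate}
\item The plug-in estimator satisfies
\[
\sup_{\bp\in\cM^s_K(L,\kappa)}\mathbb E\big[W_2(\hat q_K,q_K)+\|\hat w_{K-1}-w_{K-1}\|\big]\lesssim\rho_n.
\]
\item Let $\mathcal U\subset\cM_K^s(L,\kappa)$ be any $C^s$ neighborhood of any smooth admissible data. For all large $n$,
\[
\inf_{\tilde q}\sup_{\bp\in\mathcal U}\mathbb E\,W_2(\tilde q,q_K)\gtrsim\rho_n,\qquad
\inf_{\tilde w}\sup_{\bp\in\mathcal U}\mathbb E\,\|\tilde w-w_{K-1}\|\gtrsim\rho_n.
\]
The infima are over all estimators, including those that are given $p_0,\dots,p_K$ exactly.
\end{enumerate}
If $L>1$ and $\kappa<1$, the model contains a neighborhood of the uniform data, so both minimax risks over $\cM_K^s(L,\kappa)$ have exact order $\rho_n$.
\end{thm}

The case $K=1$ says that the minimax rate for Wasserstein parallel transport is $n^{-s/(2s+d)}$. This is polynomially slower than the rate for the two Brenier maps from which it is built. The next result shows that the restriction $s>K$ reflects a failure of the model itself.

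\begin{thm}[Nonexistence below the threshold]\label{thm:break}
Let $s<K$. Every $C^s$ neighborhood of any smooth admissible data contains smooth data for which no sequence $q_1,\dots,q_K$ satisfies Wasserstein Parallel Trends. For these data the first $K-1$ periods are admissible, but $I+Dw_{K-1}$ has a negative eigenvalue at some point.
\end{thm}

The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds and Theorem~\ref{thm:break} are proved in Appendices~\ref{app:osc}--\ref{app:lower}.

\subsection{Parallel Trends in Continuous Time}

Suppose that the control follows a curve with $\partial_tp_t+\dv(p_tv_t)=0$ and $v_t\in\cG$. Requiring the two velocities to be parallel at every instant gives
\begin{equation}\label{eq:ct}
\partial_tq_t+\dv\big(q_t\,\PT_{p_t\to q_t}(v_t)\big)=0.
\end{equation}
\citet{saidi2026} show that such curves in $\mathbb R^d$ have parallel means, taking their existence as a hypothesis. By Proposition~\ref{prop:symbol}, the vector field in \eqref{eq:ct} loses a derivative, so the Lipschitz theory of nonlocal continuity equations does not apply.

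Fix an integer $m>d/2+1$ and $R>1$. We call a control curve \emph{$R$-regular} if $p_t\ge1/R$, the $H^{m+1}$ norms of $p_t$ and $v_t$ are at most $R$, and $t\mapsto v_t$ is piecewise continuous in $H^m$. We call a solution \emph{$R$-regular} if $Z_t=T_{p_t\to q_t}-\id$ is Lipschitz in time with values in $H^m$ and
\begin{equation}\label{eq:Zreg}
\|Z_t\|_{H^{m+1}}\le R,\qquad I+DZ_t\succeq R^{-1}I.
\end{equation}

\begin{thm}[Well-posedness in continuous time]\label{thm:ct}\leavevmode
\begin{enumerate}
\item There is $c=c(R,m,d)>0$ with the following property. If the control is $R$-regular on $[0,t_*]$, if $\int_0^{t_*}\|v_t\|_{H^{m+1}}\,dt\le c$, and if $Z_0$ satisfies \eqref{eq:Zreg}, then \eqref{eq:ct} has a $2R$-regular solution on $[0,t_*]$.
\item On any bounded interval $[0,t_*]$, two $R$-regular solutions driven by $R$-regular controls satisfy
\[
\sup_tW_2(q_t,q_t')\lesssim W_2(q_0,q_0')+\sup_t\big(\|p_t-p_t'\|+\|v_t-v_t'\|\big).
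\]
If the controls coincide, then $W_2(q_t,q_t')\asymp W_2(q_0,q_0')$. In particular, regular solutions are unique.
\end{enumerate}
\end{thm}

With a known control, estimating $q_t$ is therefore as hard as estimating the baseline $q_0$, up to constants. No derivative is lost, in contrast with Theorem~\ref{thm:minimax}(b).

Equation \eqref{eq:ct} can be used with the same snapshots as before, by joining $p_0,\dots,p_K$ with geodesics. This is a different identifying assumption from \eqref{eq:rec}. Let $\cM^{\rm ct}$ be the set of data in $\cD^s(L)^{K+2}$ for which the resulting equation has an $R$-regular solution on $[0,K]$ starting at $q_0$. For $s>m+1$, $L>1$ and $R>2$, Theorem~\ref{thm:ct}(a) shows that $\cM^{\rm ct}$ contains a neighborhood of the uniform data.

\begin{corollary}[An exponent that does not depend on the horizon]\label{cor:ct}
Let $s>m+1$. For every $K$, including $K>s$, there is an estimator with
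\[
\sup_{\bp\in\cM^{\rm ct}}\mathbb E\sup_{t\in[0,K]}W_2(\hat q_t,q_t)\lesssim n^{-s/(2s+d)}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:ct}.

\subsection{Application: Inference for Wasserstein Difference-in-Differences}

We return to \eqref{eq:rec} with $K=1$. Let $(X_{ji})_{i\le n}$, $j=1,2,3$, be the three samples. Fix an even $\eta\in C_c^\infty(\mathbb R^d)$ that equals one near the origin. Estimate each density by multiplying its empirical Fourier coefficient at $\zeta\in\mathbb Z^d$ by $\eta(h\zeta)$. Put $\hat q_1=\hat G_\#\hat p_0$ if the three estimates are positive, and $\hat q_1=1$ otherwise.

\begin{thm}[Limit law]\label{thm:clt}
Let $s>d$, $\bp\in\cM_1^s(L,\kappa)$ and $\ell>2+d/2$. Take $h=n^{-\lambda}$ with $1/(2s)<\lambda<1/(2d)$. There are $Y_1,Y_2,Y_3\in L^2(\T;H^{-\ell})$ such that, in $H^{-\ell}$,
\[
\sqrt n\,(\hat q_1-q_1)=\frac1{\sqrt n}\sum_{j=1}^3\sum_{i=1}^n\big(Y_j(X_{ji})-\mathbb EY_j(X_{ji})\big)+o_P(1).
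\]
Hence $\sqrt n(\hat q_1-q_1)$ converges in law to a centered Gaussian element of $H^{-\ell}$.
\end{thm}

The proof is in Appendix~\ref{app:clt}. Suppose that we also have an independent sample of size $n$ from the actual law $q_1^{\rm obs}$ of the treated population, and let $f$ be smooth with positive variance under $q_1^{\rm obs}$. Split each sample into a fixed number $B\ge2$ of equal groups, and estimate $\int f\,d(q_1^{\rm obs}-q_1)$ within each group. The $B$ estimates are independent and asymptotically normal with a common positive variance. As in \citet{ibragimov2010}, their Student statistic converges to $t_{B-1}$. After treatment, this gives an asymptotically exact confidence interval for the effect on the mean of $f$. Before treatment, it gives a test of Wasserstein Parallel Trends.

\section{Conclusion}

We have shown that the discrete Wasserstein Parallel Trends recursion uses up one derivative of the data in each period. No choice of estimator avoids this, and after the derivatives are exhausted the counterfactual may not exist. The continuous-time equation uses the same data without accumulating the loss, which is a reason to prefer it over several periods.

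Some questions remain. We have not shown that the rate in Corollary~\ref{cor:ct} is optimal when the control is estimated, and we do not know when solutions of \eqref{eq:ct} stay regular for all time. The limit law covers one period. Integer smoothness and domains with boundary are not treated.

\appendix

\section{Stability Theory for One Period}

We use the standard Schauder and $H^2$ estimates for elliptic equations \citep[Chapters 6, 8 and 9]{gt2001}.

\subsection{Proof of Proposition~\ref{prop:lag}}\label{app:lag}

Since $\nabla(u\circ F_\tau)=A_\tau(\nabla u)\circ F_\tau$, composition with $F_\tau$ maps $\cG$ onto $A_\tau^{-1}\cG$. A field is therefore parallel exactly when
\begin{equation}\label{eq:par}
U_\tau=A_\tau W_\tau\in\cG\qquad\text{and}\qquad\dv(pA_\tau^{-1}\dot W_\tau)=0.
\end{equation}
As $pA_\tau^{-1}\dot W_\tau=a_\tau\dot U_\tau-b_\tau U_\tau$, this is \eqref{eq:ode}. The operator $S_a$ is bounded and self-adjoint on $L^2$ by the Lax--Milgram theorem. For $a\in C^\sigma$ it is bounded on $C^\sigma$ by Schauder theory. It depends continuously on $a$ because
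\begin{equation}\label{eq:res}
S_{a'}-S_a=-S_{a'}(a'-a)S_a.
\end{equation}
By Theorem~\ref{thm:reg}, \eqref{eq:ode} is thus a linear differential equation with bounded continuous coefficients, both in $\cG$ and in $\cG\cap C^\sigma$. Existence, uniqueness and the bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

Let $\psi=\delta\phi$, normalized to have mean zero. Everything that we prove for $\delta T=\nabla\psi$ applies equally to $\delta v$.

\medskip\noindent\emph{Step 1: the Brenier maps.} Let $\Phi=|x|^2/2+\phi$, let $\Phi^*$ be its convex conjugate, and put $\tilde\psi=\Phi'^*-\Phi^*$, which is periodic. Strong convexity gives $\Phi'(x)+\Phi'^*(y)-x\cdot y\ge c|y-T'(x)|^2$. Setting $y=T(x)$ and integrating against $p$ yields $\int\psi p+\int\tilde\psi q\ge c\|\nabla\psi\|^2$. Exchange the two triples and add the inequalities:
\[
c\|\nabla\psi\|^2\le-\int\psi\,\delta p-\int\tilde\psi\,\delta q\lesssim(\|\nabla\psi\|+\|\nabla\tilde\psi\|)\|\bd\|_{H^{-1}}.
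\]
Since $|\nabla\tilde\psi\circ T|=|T'^{-1}\circ T-T'^{-1}\circ T'|\lesssim|\nabla\psi|$, we get $\|\nabla\psi\|\lesssim\|\bd\|_{H^{-1}}$.

Subtracting the logarithms of the two Monge--Amp\`ere equations gives
\[
\Big(\int_0^1(A+\lambda D^2\psi)^{-1}d\lambda\Big):D^2\psi=\log\frac{p'}p-\Big(\log\frac{q'}q\Big)\circ T'-\big[\log q(T')-\log q(T)\big].
\]
The coefficient on the left is uniformly elliptic and bounded in $C^\sigma$. The bracket is $O(|\nabla\psi|^\beta)$, so the $H^2$ estimate and Jensen's inequality give $\|\delta A\|=\|D^2\psi\|\lesssim\varepsilon$. If $\sigma>1$, the bracket is a linear function of $\nabla\psi$ with coefficients bounded in $C^\alpha$. The Schauder estimate and interpolation then give $\|\psi\|_{C^{2+\alpha}}\lesssim\|\bd\|_{C^\alpha}+\|\psi\|\lesssim\|\bd\|_{C^\alpha}$. This proves (b).

\medskip\noindent\emph{Step 2: the parallel fields.} Subtracting the equations $\dv(a_\tau\dot U_\tau-b_\tau U_\tau)=0$ for the two triples gives
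\begin{equation}\label{eq:diff}
\delta\dot U_\tau=S_{a_\tau}\big(b_\tau\,\delta U_\tau+\delta b_\tau\,U_\tau'-\delta a_\tau\,\dot U_\tau'\big),\qquad\delta U_0=\delta v.
\end{equation}
Here $U_\tau'$ and $\dot U_\tau'$ are bounded, and $|\delta a_\tau|+|\delta b_\tau|\lesssim|\delta p|+|\delta A|$. Gr\"onwall's inequality gives $\|\delta U_\tau\|+\|\delta\dot U_\tau\|\lesssim\varepsilon$. Since $G=T+A^{-1}U_1$, we get $\|\delta G\|\lesssim\varepsilon$. Finally,
\[
\delta w\circ T-\delta G=w'\circ T-w'\circ T'-\nabla\psi=O(|\nabla\psi|^\beta),
\]
because $w'$ is bounded in $C^\sigma$. This proves (a).

\medskip\noindent\emph{Step 3: linearization.} Let $\mathcal R$ denote the right side of the bound in (c). Pointwise,
\begin{align*}
q'(T')&=q(T)+\nabla q(T)\cdot\nabla\psi+\delta q(T)+O\big(|\nabla\psi|^2+\|\delta q\|_{C^\beta}|\nabla\psi|^\beta\big),\\
\det A'&=\det A+\operatorname{cof}A:D^2\psi+O(|D^2\psi|^2).
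\end{align*}
Multiply these expansions, and use $\dv\operatorname{cof}A=0$ and $q(T)\operatorname{cof}A=pA^{-1}$. We find that $\psi$ solves
\begin{equation}\label{eq:linMA}
\dv(pA^{-1}\nabla\psi_1)=\delta p-p\,(\delta q/q)\circ T
\end{equation}
up to an error of $L^2$ norm $O(\mathcal R)$. Let $\psi_1$ be the exact mean-zero solution, and define $\cX\bd=D^2\psi_1$. The $H^2$ estimate gives $\|\psi_1\|_{H^2}\lesssim\|\bd\|$ and $\|\psi-\psi_1\|_{H^2}\lesssim\mathcal R$. In the same way, $\delta v$ has a linear approximation $v^1$.

Let $a^1_\tau$ and $b_\tau^1$ be the differentials of the pointwise maps $(p,A)\mapsto a_\tau,b_\tau$ in the direction $(\delta p,\cX\bd)$. Define $V_\tau$ by
\begin{equation}\label{eq:linU}
\dot V_\tau=S_{a_\tau}\big(b_\tau V_\tau+b_\tau^1U_\tau-a_\tau^1\dot U_\tau\big),\qquad V_0=v^1.
\end{equation}
The source terms in \eqref{eq:diff} and \eqref{eq:linU} differ by
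\[
(\delta b_\tau-b_\tau^1)U_\tau-(\delta a_\tau-a_\tau^1)\dot U_\tau+\delta b_\tau\,\delta U_\tau-\delta a_\tau\,\delta\dot U_\tau.
\]
By Taylor's formula and Step 2, this has $L^2$ norm $O(\mathcal R)$. Hence $\|\delta U_\tau-V_\tau\|\lesssim\mathcal R$. Part (c) follows with
\begin{equation}\label{eq:Y}
Y_\tau=A_\tau^{-1}\big(V_\tau-\tau(\cX\bd)W_\tau\big),\qquad\cL\bd=\nabla\psi_1+Y_1.
\end{equation}
We extend $\cX$ and $\cL$ to all of $L^2$ by first subtracting means. \qed

\subsection{Proof of Proposition~\ref{prop:symbol}}\label{app:symbol}

The right side of \eqref{eq:linMA} is now $-p\gamma$. By ellipticity, $\gamma\mapsto\psi_1$ lies in $\Psi^{-2}$ with symbol $1/(\xi\cdot A^{-1}\xi)$. This proves the claim for $\cX$.

The generator $S_{a_\tau}b_\tau$ of \eqref{eq:ode} is a smooth family of classical operators of order zero, so its propagator is bounded on every $H^l$. Solve the corresponding matrix differential equation for the symbols and quantize the solution. The result satisfies the equation and initial condition of the propagator up to errors of order $-1$. By Duhamel's formula, the propagator therefore lies in $\Psi^0$, uniformly in both times. By \eqref{eq:linU} and \eqref{eq:Y}, the maps $\gamma\mapsto Y_\tau$ and $\gamma\mapsto\dot Y_\tau$ lie in $\Psi^0$, with symbols $y_\tau$ and $\dot y_\tau$, say.

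Equations \eqref{eq:linU} and \eqref{eq:Y} are the linearization of \eqref{eq:par}. They say that $Y_0=0$ and
\[
A_\tau Y_\tau+\tau(\cX g)W_\tau\in\cG,\qquad
\dv\Big(pA_\tau^{-1}\big(\dot Y_\tau-\tau(\cX g)A_\tau^{-1}\dot W_\tau\big)\Big)=0.
\]
Take symbols. The first relation shows that $A_\tau y_\tau$ is parallel to $\xi$, so $y_\tau=c_\tau e_\tau$ for a scalar $c_\tau$. Since $e_\tau\cdot\dot e_\tau=0$, the second relation becomes
\[
\dot c_\tau=e_\tau\cdot\dot y_\tau=-\tau\,\frac{\xi\cdot A_\tau^{-1}\xi}{\xi\cdot A^{-1}\xi}\;e_\tau\cdot\dot W_\tau.
\]
Thus $c_1=-\chi$. The term $\nabla\psi_1$ in \eqref{eq:Y} has order $-1$, which proves the claim for $\cL$.

The same reasoning applied to \eqref{eq:par} shows that $u\mapsto W_\tau$ has symbol $c_\tau e_\tau$ with $\dot c_\tau=0$ and $c_0=i|\xi|$. This gives the last claim. \qed

\section{Proofs of the Main Results}

A subscript $k$ on $T$, $G$, $\cX$, $\cL$ or $\chi$ refers to the triple $(p_k,p_{k+1},q_k)$.

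\subsection{Proofs of Theorems~\ref{thm:holder}(a) and \ref{thm:minimax}(a)}\label{app:upper}

Write $\|\bp-\bp'\|=h^s$. We show by induction that $q_k,q_k'\in\cD^{s-k}(C)$ and $\|\delta q_k\|\lesssim h^{s-k}$. This holds for $k=0$. Suppose it holds for some $k<K$, and put $\sigma=s-k>1$.

By Proposition~\ref{prop:lag}, $w_k$ and $w_k'$ are bounded in $C^\sigma$. By Theorem~\ref{thm:step}(a), $\|\delta w_k\|+\|\delta G_k\|\lesssim h^\sigma$. For small $h$ it follows that $\|D\delta w_k\|_\infty\le\kappa/2$, so $I+Dw_k'\succeq\kappa I/2$. Both $\id+w_k$ and $\id+w_k'$ are then gradients of uniformly convex functions, and hence $C^\sigma$ diffeomorphisms. The change of variables formula gives $q_{k+1},q_{k+1}'\in\cD^{\sigma-1}(C)$. Moreover,
\[
W_2(q_{k+1},q_{k+1}')\le\|\delta G_k\|_{L^2(p_k)}+\operatorname{Lip}(G_k')\,W_2(p_k,p_k')\lesssim h^\sigma.
\]
By \eqref{eq:peyre} and \eqref{eq:interp}, $\|\delta q_{k+1}\|\lesssim(h^\sigma)^{(\sigma-1)/\sigma}=h^{\sigma-1}$. This closes the induction and proves the first inequality in Theorem~\ref{thm:holder}(a). The second is again \eqref{eq:peyre} and \eqref{eq:interp}.

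The series estimator with cutoff $N$ has squared $L^2$ risk $O(N^{-2s}+N^d/n)$, and projection onto $\cD^s(L)$ does not increase its error. Thus $\mathbb E\|\hat\bp-\bp\|^2\lesssim n^{-2s/(2s+d)}$. The loss in Theorem~\ref{thm:minimax}(a) is bounded, so it is at most $C\|\hat\bp-\bp\|^{(s+1-K)/s}$ whether or not $\|\hat\bp-\bp\|\le c$. Jensen's inequality finishes the proof. \qed

\subsection{Oscillating Perturbations}\label{app:osc}

Fix a ball $O\subset\T$ and $\varphi=\Delta\varphi_0$ with $\varphi_0\in C_c^\infty((0,1)^d)$. For $h$ with $1/h\in\mathbb N$, let $I_h$ index the grid cubes $h(\iota+[0,1]^d)$ contained in $O$, so that $|I_h|\asymp h^{-d}$. For $\theta\in\{-1,0,1\}^{I_h}$ put
\[
f_\theta(x)=h^s\sum_{\iota\in I_h}\theta_\iota\,\varphi(x/h-\iota).
\]
These functions have mean zero, and scaling gives
\begin{equation}\label{eq:fbounds}
\|f_\theta\|_{C^s}\lesssim1,\qquad\|f_\theta\|_{H^l}\lesssim h^{s-l}\quad\text{for integers }l\ge-1.
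\end{equation}
We call $\theta$ \emph{full} if at least $|I_h|/8$ of its entries are nonzero.

\begin{lemma}\label{lem:bump}
Let $j\ge0$ be an integer, and let $Q\in\Psi^j$ act on scalar functions and have a symbol that is not identically zero. Then $O$ and $\varphi$ can be chosen so that $\|Qf_\theta\|\gtrsim h^{s-j}$ for all small $h$ and all full $\theta$. They can also be chosen so that $\sup_{h,\theta}\|f_\theta\|_{C^s}$ is as small as we wish.
\end{lemma}

\begin{proof}
Passing to one component, assume that $Q$ is scalar. Choose $O$ and an open cone $\Gamma\not\ni0$ such that the symbol does not vanish on $\overline O\times(\overline\Gamma\setminus\{0\})$. Compose $Q$ with an operator of order $-j$ whose symbol inverts that of $Q$ near this set. For $f$ supported in $O$, this gives
\[
\Big(\sum_{\zeta\in\Gamma\cap\mathbb Z^d}|\zeta|^{2j}|\hat f(\zeta)|^2\Big)^{1/2}\lesssim\|Qf\|+\|f\|_{H^{j-1}}.
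\]
Choose a half-open unit lattice cube $\square$ whose closure lies in $\Gamma$. If $\varphi_0\ge0$ is nonzero and has small enough support, then $|\hat\varphi|\ge c>0$ on $\square$. We have
\[
\hat f_\theta(\zeta)=h^{s+d}\,\hat\varphi(h\zeta)\sum_\iota\theta_\iota e^{-2\pi ih\zeta\cdot\iota}.
\]
The lattice points of $h^{-1}\square$ form a complete residue system modulo $1/h$. The discrete Parseval identity therefore bounds the left side above from below by $ch^{s-j}(h^d\sum_\iota\theta_\iota^2)^{1/2}\gtrsim h^{s-j}$. The term $\|f_\theta\|_{H^{j-1}}\lesssim h^{s-j+1}$ is negligible. For the last assertion, multiply $\varphi$ by a small constant.
\end{proof}

Now fix smooth admissible data. Primes will refer to the data in which $q_0$ is replaced by $q_0+f_\theta$. Define the linearized perturbations
\begin{equation}\label{eq:g}
g_0=f_\theta,\qquad g_{k+1}=-\dv\big(q_{k+1}\,(\cL_kg_k)\circ G_k^{-1}\big).
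\end{equation}
Each step loses at most one Sobolev derivative by Proposition~\ref{prop:symbol}. Hence, by \eqref{eq:fbounds},
\begin{equation}\label{eq:gbounds}
\|g_k\|_{H^l}\lesssim h^{s-k-l}\quad\text{for integers }l\ge-1.
\end{equation}

\begin{lemma}[The linearization dominates]\label{lem:prop}
Let $0\le k<K$ and $\sigma=s-k>0$. For small $h$, the first $k$ perturbed periods are admissible and $q_k'\in\cD^\sigma(C)$. Uniformly in $\theta$,
\begin{equation}\label{eq:prop1}
\|D\delta T_k-\cX_kg_k\|+\|\delta G_k-\cL_kg_k\|+\|\delta w_k\circ T_k-\cL_kg_k\|=o(h^\sigma).
\end{equation}
If $\sigma>1$, then also
\begin{equation}\label{eq:prop2}
\|\delta q_{k+1}-g_{k+1}\|_{H^{-1}}=o(h^\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is clear for $k=0$, and otherwise it is Theorem~\ref{thm:holder}(a) with horizon $k$. We argue by induction from the hypothesis $\|\delta q_k-g_k\|_{H^{-1}}=o(h^{\sigma+1})$. This is trivial for $k=0$, and for $k\ge1$ it is \eqref{eq:prop2} for the previous period. Splitting at frequency $\lambda/h$ and using Jackson's inequality and \eqref{eq:gbounds}, we obtain
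\[
\|\delta q_k-g_k\|\lesssim\lambda\,o(h^\sigma)+\lambda^{-\sigma}h^\sigma+\lambda^{-1}h^\sigma.
\]
As $\lambda$ can be arbitrarily large, $\|\delta q_k-g_k\|=o(h^\sigma)$.

Apply Theorem~\ref{thm:step} with $\bd=(0,0,\delta q_k)$. We have $\|\bd\|_{H^{-1}}^\beta\lesssim h^{\beta(\sigma+1)}=o(h^\sigma)$ and $\varepsilon\lesssim h^\sigma$. Also $\omega\to0$, since $\delta T_k$ is bounded in $C^{1+\sigma}$ and tends to zero in $L^2$. Parts (a) and (c) give \eqref{eq:prop1}.

If $\sigma>1$, then $\delta G_k\to0$ in $C^1$. For small $h$, the maps $G^\lambda=G_k+\lambda\,\delta G_k$, $0\le\lambda\le1$, are thus diffeomorphisms, and the densities $q^\lambda=G^\lambda_\#p_k$ converge uniformly to $q_{k+1}$. Differentiating in $\lambda$ against a test function gives
\[
\delta q_{k+1}=-\dv\int_0^1q^\lambda\;\delta G_k\circ(G^\lambda)^{-1}\,d\lambda.
\]
Moreover,
\[
\|\delta G_k\circ(G^\lambda)^{-1}-\delta G_k\circ G_k^{-1}\|\lesssim\|D\delta G_k\|_\infty\|\delta G_k\|=o(h^\sigma).
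\]
The integral therefore equals $q_{k+1}\,\delta G_k\circ G_k^{-1}$ up to $o(h^\sigma)$ in $L^2$. Together with \eqref{eq:prop1} and \eqref{eq:g}, this proves \eqref{eq:prop2}.
\end{proof}

\subsection{The Loss Is Generic}\label{app:generic}

For smooth admissible data, put $E_k=(\id+w_{k-1})\circ\dots\circ(\id+w_0)$, with $E_0=\id$, and $x_k=T_k^{-1}\circ E_k$. We call $y\in\T$ \emph{$k$-active} if $\chi_j(x_j(y),\cdot)\not\equiv0$ for every $j<k$. Let $Q_k$ be the linear operator $g_0\mapsto(g_k/q_k)\circ E_k$ defined by \eqref{eq:g}.

\begin{lemma}\label{lem:Q}
We have $Q_k\in\Psi^k$. If $y$ is $k$-active, the symbol of $Q_k$ is nonzero at some covector over $y$.
\end{lemma}

\begin{proof}
Changing variables in \eqref{eq:g} gives
\[
(g_{j+1}/q_{j+1})\circ G_j=-p_j^{-1}\dv\big(p_j\,(DG_j)^{-1}\cL_jg_j\big).
\]
By Proposition~\ref{prop:symbol}, the right side is an operator in $\Psi^1$ applied to $(g_j/q_j)\circ T_j$. Since $DG_j=(I+Dw_j(T_j))DT_j$, its symbol is
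\[
i\chi_j\;\xi\cdot(DG_j)^{-1}e_1=i\chi_j\,|(DT_j)^{-1}\xi|\;e_1\cdot\big(I+Dw_j(T_j)\big)^{-1}e_1.
\]
By admissibility, this is $i\chi_j$ times a positive function. Because $T_j\circ x_j=E_j$ and $G_j\circ x_j=E_{j+1}$, we obtain $Q_{j+1}$ by composing $Q_j$ with the conjugate of this operator by $x_j$.

Up to a nonvanishing factor, the symbol of $Q_k$ at $(y,\zeta)$ is therefore $\prod_{j<k}\chi_j(x_j(y),\xi_j)$, where each $\xi_j$ is an invertible linear image of $\zeta$. By \eqref{eq:chi}, each factor is real analytic on the connected set $\mathbb R^d\setminus\{0\}$. A product of such functions, none identically zero, is not identically zero.
\end{proof}

\begin{prop}\label{prop:generic}
Among smooth admissible data, those with a $K$-active point form an open dense set in the $C^\infty$ topology.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:holder}(a), Proposition~\ref{prop:lag} and the estimate following \eqref{eq:diff} with arbitrarily large H\"older exponents. They show that admissibility is open, and that $q_j$, $T_j$, $w_j$ and $\dot W_\tau$ depend continuously on the data in $C^\infty$. So being $k$-active is an open condition on the pair of the data and the point. Every point is $0$-active. It remains to approximate data with a $k$-active point, $k<K$, by data with a $(k+1)$-active point.

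\emph{Step 1: we may assume that $DT_k(x_k(y))$ is not a multiple of $I$ at some $k$-active $y$.} Take a closed ball $\mathcal O$ of $k$-active points and a nonzero smooth function $\eta$ supported in its interior. For all data in some $C^\infty$ neighborhood, the points of $\mathcal O$ remain $k$-active and $x_k(\operatorname{supp}\eta)\subset x_k'(\mathcal O)$. Let a superscript $\circ$ denote the trace-free part, and suppose that $(DT_k)^\circ=0$ on $x_k(\mathcal O)$.

The matrix $\xi\xi^\top$ is not a multiple of $I$, since $d\ge2$. By Proposition~\ref{prop:symbol} and Lemma~\ref{lem:Q}, the operator $g_0\mapsto\eta\,(\cX_kg_k)^\circ\circ x_k$ thus lies in $\Psi^k$ and has nonzero symbol. Lemma~\ref{lem:bump} and \eqref{eq:prop1} show that, for small $h$ and full $\theta$, $(DT_k')^\circ$ is nonzero somewhere on $x_k(\operatorname{supp}\eta)$. Taking $s$ large and then $h$ small places the perturbed data in any prescribed $C^\infty$ neighborhood.

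\emph{Step 2: varying the control.} Let $x=x_k(y)$ be such a point. Let $\xi_1,\xi_2$ be orthonormal eigenvectors of $DT_k(x)$ with eigenvalues $0<\lambda_1<\lambda_2$, and put $l_i(\tau)=1-\tau+\tau\lambda_i$. For fixed $p_k,q_k$, the function $\chi_k=\chi_k[v]$ is linear in the initial velocity $v$. By Proposition~\ref{prop:symbol}, the operator $u\mapsto\chi_k[\nabla u](\cdot,\xi_1)$ lies in $\Psi^1$. Since $e_\tau(x,\xi_1)=\xi_1$, its symbol at $(x,\xi_1+\xi_2)$ is
\[
i\sqrt2\int_0^1\frac{\tau\lambda_1}{l_1(\tau)}\;\partial_\tau\Big[\big(1+l_1(\tau)^2/l_2(\tau)^2\big)^{-1/2}\Big]\,d\tau.
\]
This is nonzero because $l_1/l_2$ is strictly decreasing. The outputs of the operator therefore cannot all vanish on a neighborhood of $x$. Hence there are a smooth $u$ and a $k$-active $\tilde y$ with $\chi_k[\nabla u](x_k(\tilde y),\xi_1)\ne0$.

Replace $p_{k+1}$ by $(\id+v_k+\epsilon\nabla u)_\#p_k$. For small $\epsilon$, Theorem~\ref{thm:reg} shows that this replaces $v_k$ by $v_k+\epsilon\nabla u$. The earlier periods and the map $x_k$ do not change. The number $\chi_k(x_k(\tilde y),\xi_1)$ is a nonconstant affine function of $\epsilon$, so $\tilde y$ is $(k+1)$-active for arbitrarily small $\epsilon$.
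\end{proof}

\subsection{Proofs of Theorems~\ref{thm:holder}(b), \ref{thm:minimax}(b) and \ref{thm:break}}\label{app:lower}

By Proposition~\ref{prop:generic}, we may move within the given neighborhood to smooth admissible data with a $K$-active point. Apply Lemma~\ref{lem:bump} to $(1-\Delta)^{-1/2}Q_K\in\Psi^{K-1}$. By Lemma~\ref{lem:Q} and \eqref{eq:g},
\begin{equation}\label{eq:sep}
\|\cL_{K-1}g_{K-1}\|\gtrsim\|g_K\|_{H^{-1}}\gtrsim h^{s+1-K}\qquad\text{for full }\theta.
\end{equation}

\medskip\noindent\emph{The case $s>K$.} Take $\varphi$ so small that the perturbed data stay in the given neighborhood. Let $\theta,\theta'\in\{0,1\}^{I_h}$ have a full difference. The maps $\theta\mapsto g_k$ are linear. Hence \eqref{eq:sep}, Lemma~\ref{lem:prop} with $k=K-1$, and \eqref{eq:peyre} give
\begin{equation}\label{eq:sep2}
W_2(q_K^\theta,q_K^{\theta'})\gtrsim h^{s+1-K},\qquad\|w_{K-1}^\theta-w_{K-1}^{\theta'}\|\gtrsim h^{s+1-K}
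\end{equation}
for small $h$. Since $W_2(q_0^\theta,q_0^{\theta'})\lesssim h^{s+1}$, this proves Theorem~\ref{thm:holder}(b).

The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009} provides at least $2^{|I_h|/8}$ vectors in $\{0,1\}^{I_h}$, together with $0$, whose pairwise differences are full. The Kullback--Leibler divergence from the law of the samples under $\theta$ to their law under $0$ is at most $n\int f_\theta^2/q_0\lesssim nh^{2s}$. Take $1/h=\lceil C_0n^{1/(2s+d)}\rceil$. For large $C_0$, this divergence is at most $1/16$ of the logarithm of the number of hypotheses. Theorem 2.5 of \citet{tsybakov2009} and \eqref{eq:sep2} prove Theorem~\ref{thm:minimax}(b). All the hypotheses have the same control, so knowing the control does not help.

\medskip\noindent\emph{The case $s<K$.} Increasing $s$ strengthens Theorem~\ref{thm:break}, so assume that $\sigma=s+1-K\in(0,1)$. Again take $\varphi$ small, let $\theta\equiv1$, and put $V=(\cL_{K-1}g_{K-1})\circ T_{K-1}^{-1}$. By Lemma~\ref{lem:prop}, the first $K-1$ periods are admissible. By \eqref{eq:sep}, \eqref{eq:gbounds} and \eqref{eq:prop1},
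\[
\|V\|\ge ch^\sigma,\qquad\|V\|_{H^{-1}}\lesssim h^{\sigma+1},\qquad\|\delta w_{K-1}-V\|=o(h^\sigma).
\]
The field $w'=w_{K-1}'$ is smooth and is bounded in $C^\sigma$ uniformly in $h$. Suppose that $I+Dw'\succeq0$ along a sequence $h\to0$. A positive semidefinite matrix is bounded by its trace, and $\int\dv w'=0$, so $\|Dw'\|_{L^1}\le C$. For every $z$ we then have
\[
\|w'(\cdot+z)-w'\|^2\le\|w'(\cdot+z)-w'\|_{L^1}\|w'(\cdot+z)-w'\|_\infty\lesssim|z|^{1+\sigma}.
\]
The same bound holds for the fixed smooth field $w_{K-1}$. Jackson's inequality in $L^2$ gives $\|(I-J_N)\delta w_{K-1}\|\lesssim N^{-(1+\sigma)/2}$. Splitting $V$ at $N=\lambda/h$ yields
\[
ch^\sigma\le C\lambda h^\sigma+C(h/\lambda)^{(1+\sigma)/2}+o(h^\sigma).
\]
Since $(1+\sigma)/2>\sigma$, this is false when $\lambda$ is small and $h\to0$. Hence $I+Dw'$ has a negative eigenvalue somewhere for all small $h$. Wasserstein Parallel Trends would force \eqref{eq:rec} and $I+Dw'\succeq0$, so it cannot hold for these data. \qed

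\subsection{Proofs of Theorem~\ref{thm:ct} and Corollary~\ref{cor:ct}}\label{app:ct}

We use the energy method for quasilinear hyperbolic equations \citep{kato1975}. The main task is to find the cancellation that makes the energy estimate hold.

\medskip\noindent\textbf{A Closed Equation.} Let $q_t=(T_t)_\#p_t$, where $T_t=\id+Z_t$, $Z_t\in\cG$ and $A=I+DZ_t\succ0$. For a test function $f$,
\[
\frac d{dt}\int fq_t=\int\nabla f(T_t)\cdot(\partial_tZ_t+Av_t)\,p_t.
\]
Equation \eqref{eq:ct} says that this equals $\int\nabla f(T_t)\cdot A^{-1}U_1\,p_t$, with $U_1$ given by \eqref{eq:ode}. Since $\nabla f(T_t)=A^{-1}\nabla(f\circ T_t)$, for regular solutions \eqref{eq:ct} is equivalent to
\begin{equation}\label{eq:Z}
\partial_tZ_t=\cF(p_t,v_t,I+DZ_t),\qquad\cF(p,v,A)=S_{pA^{-1}}\big(pA^{-2}U_1-pv\big).
\end{equation}
The map $\cF$ involves no compositions with transport maps. It commutes with translations and is linear in $v$.

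\medskip\noindent\textbf{An Operator Algebra.} Let $\cB$ be the algebra of real operators on scalar functions that are bounded on $H^l$ for all integers $|l|\le m-1$. Since $m-1>d/2$, it contains multiplication by any function in $H^{m-1}$. Write $|B|\in[0,\infty]$ for the norm of $B$ from $H^{-1}$ to $L^2$, so that $|B_1BB_2|\le\|B_1\|_\cB|B|\|B_2\|_\cB$. Let $P=(P_{ij})$ be the orthogonal projection of $L^2(\T;\mathbb R^d)$ onto $\cG$. Let $\mathcal S$ consist of the $P_{ij}$ and of the multiplications by functions $a$ with $\|a\|_{H^m}\le1$. Define
\begin{align*}
N_1(B)&=\|B\|_\cB+\sup_{S\in\mathcal S}|[B,S]|,\qquad N_2(B)=\sup\{|[B,E]|:N_1(E)\le1\},\\
\|B\|_\cA&=\|B\|_\cB+N_2(B)+|B-B^*|+\sum_k\|[\partial_k,B]\|_\cB,
\end{align*}
and let $\cA=\{B\in\cB:\|B\|_\cA<\infty\}$. The last term makes the elements of $\cA$ bounded on $H^m$.

\begin{lemma}\label{lem:alg}
The space $\cA$ is complete, $\|BE\|_\cA\lesssim\|B\|_\cA\|E\|_\cA$, and $\mathcal S$ is bounded in $\cA$. If $a\in H^m$ is a symmetric uniformly positive matrix field, the entries of $S_a$ lie in $\cA$, with norms controlled by $\|a\|_{H^m}$ and the ellipticity of $a$.
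\end{lemma}

\begin{proof}
The multiplier $\pi$ of $P_{ij}$ satisfies $|\pi(\zeta)-\pi(\zeta')|\lesssim|\zeta-\zeta'|/(1+|\zeta'|)$ on $\mathbb Z^d$. Young's inequality gives the classical commutator bound
\[
|[P_{ij},a]|\lesssim\sum_\zeta|\zeta||\hat a(\zeta)|\lesssim\|a\|_{H^m}.
\]
So $N_1$ is bounded on $\mathcal S$. Also $N_2\le1$ on $\mathcal S$ by the definition of $N_1$. The elements of $\mathcal S$ are self-adjoint, and their commutators with $\partial_k$ are bounded in $\cB$. Thus $\mathcal S$ is bounded in $\cA$.

It follows that $N_1(E)\lesssim\|E\|_\cB+N_2(E)$, and hence $|[B,E]|\le N_2(B)N_1(E)\lesssim\|B\|_\cA\|E\|_\cA$. The product bound now follows from the Leibniz rule for commutators and the identity
\[
BE-(BE)^*=[B,E]+(E-E^*)B+E^*(B-B^*).
\]
Each term of $\|\cdot\|_\cA$ is lower semicontinuous on $\cB$, so $\cA$ is complete.

Difference quotients in \eqref{eq:res} give $[\partial_k,S_a]=-S_a(\partial_ka)S_a$. By induction on $l$, $S_a$ is bounded on $H^l$ for $0\le l\le m$. By self-adjointness, the entries of $S_a$ and of $[\partial_k,S_a]$ therefore lie in $\cB$. The matrix $M=PaP+I-P$ has entries in $\cA$, and $M^{-1}=S_a+I-P$. The identity $[M^{-1},E]=-M^{-1}[M,E]M^{-1}$ then bounds $N_2$ on the entries of $S_a$. Finally, $S_a=PS_aP$, so up to an operator with bounded $|\cdot|$,
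\[
(S_a)_{ij}=\sum_{k,l}(S_a)_{kl}P_{ik}P_{lj}.
\]
The right side is symmetric in $i$ and $j$, and $(S_a)_{ij}^*=(S_a)_{ji}$. This bounds $|(S_a)_{ij}-(S_a)_{ij}^*|$.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
For $B\in\cA$, $\psi\in H^2$ and any indices $i,j,k$,
\[
|\langle\partial_i\psi,B\,\partial_j\partial_k\psi\rangle|\lesssim\|B\|_\cA\|\nabla\psi\|^2.
\]
\end{lemma}

\begin{proof}
For $f,g\in H^1$, integration by parts gives
\[
\langle g,B\partial_jf\rangle+\langle f,B\partial_jg\rangle=\langle g,(B-B^*)\partial_jf\rangle-\langle f,[\partial_j,B]g\rangle=O(\|B\|_\cA\|f\|\|g\|).
\]
Consider the three pairings obtained by permuting $i,j,k$ cyclically. The display bounds the sum of any two of them, and therefore bounds each of them.
\end{proof}

\noindent\textbf{The Structure of $\cF$.} Consider states $(p,v,A)$ in a bounded subset of $H^m$, with $v\in\cG$, $A$ symmetric, and $p$ and $A$ uniformly positive. By Lemma~\ref{lem:alg} and \eqref{eq:res}, the generator of \eqref{eq:ode} is a continuous family of matrices over $\cA$. So is its propagator, by the Picard series. In particular, $U_\tau$, $\dot U_\tau$ and $\cF$ are bounded in $H^m$.

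For two such states, $\delta a_\tau$, $\delta b_\tau$ and $\delta(pA^{-1})$ are linear combinations of $\delta p$ and the entries of $\delta A$, with coefficients bounded in $H^m$. Moreover,
\[
\delta\cF=S_{p'A'^{-1}}\big[\delta(a_1U_1-pv)-\delta(pA^{-1})\,\cF\big].
\]
Solving \eqref{eq:diff} by Duhamel's formula, we obtain
\begin{equation}\label{eq:dF}
\delta\cF=B_1\,\delta A+B_2\,\delta p+B_3\,\delta v,
\end{equation}
where the arrays $B_i$ have entries that are bounded in $\cA$ and depend continuously on the two states. Applying \eqref{eq:dF} to a state and its translates gives
\begin{equation}\label{eq:dkF}
\partial_k\cF=B_1\,\partial_kA+B_2\,\partial_kp+B_3\,\partial_kv.
\end{equation}
In both formulas, Lemma~\ref{lem:cancel} shows that
\begin{equation}\label{eq:energy}
|\langle Y,B_1\,DY\rangle|\lesssim\|Y\|^2\qquad\text{for all }Y\in\cG\cap H^1.
\end{equation}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:ct}(a).} Consider the finite-dimensional equation
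\[
\partial_tZ=J_N\cF(p_t,v_t,I+DZ),\qquad Z|_{t=0}=J_NZ_0.
\]
Its solution stays in $J_N\cG$. For large $N$ we have $I+DJ_NZ_0\succeq\frac3{4R}I$. Suppose that \eqref{eq:Zreg} holds with $2R$ in place of $R$. Let $Y=\partial^\alpha\partial_kZ$ with $|\alpha|\le m$. By \eqref{eq:dkF},
\[
\frac12\frac d{dt}\|Y\|^2=\langle Y,B_1DY\rangle+\langle Y,[\partial^\alpha,B_1]D\partial_kZ\rangle+\langle Y,\partial^\alpha(B_2\partial_kp_t+B_3\partial_kv_t)\rangle.
\]
The first term is bounded by \eqref{eq:energy}. The commutator is a sum of terms $\partial^{\alpha'}[\partial_j,B_1]\partial^{\alpha''}$ with $|\alpha'|+|\alpha''|\le m-1$. It therefore maps $H^{m-1}$ to $L^2$, which bounds the second term. The third is bounded because $\cA$ acts on $H^m$. Since $\cF$ is bounded in $H^m$ and linear in $v$, homogeneity gives
\[
\frac d{dt}\|Z\|_{H^{m+1}}^2\le C\|v_t\|_{H^{m+1}},\qquad\|\partial_tZ\|_{H^m}\le C\|v_t\|_{H^{m+1}}.
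\]
As $H^m\subset C^1$, a small enough $c$ keeps both bounds in force on $[0,t_*]$, uniformly in $N$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,t_*];H^m)$. The limit inherits the bounds, and by \eqref{eq:dF} it solves \eqref{eq:Z}. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:ct}(b).} By \eqref{eq:dF} and \eqref{eq:energy} with $Y=\delta Z_t$,
\[
\Big|\frac d{dt}\|\delta Z_t\|^2\Big|\lesssim\|\delta Z_t\|^2+\|\delta p_t\|^2+\|\delta v_t\|^2.
\]
We also have $W_2(q_t,q_t')\lesssim\|\delta Z_t\|+\|\delta p_t\|$ by coupling, and $\|\delta Z_t\|\lesssim W_2(q_t,q_t')+\|\delta p_t\|$ by Theorem~\ref{thm:step}(a). Gr\"onwall's inequality gives the upper bound. If the controls coincide, it can also be applied backward in time, which gives the lower bound. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:ct}.} On $[k,k+1)$ the control is given by $p_{k+\tau}=(p_k/\det DF)\circ F^{-1}$ and $v_{k+\tau}=v_k\circ F^{-1}$, where $F=\id+\tau v_k$. Since $s>m+1$, Theorem~\ref{thm:reg} shows that it is regular, with a constant that is uniform over the data. The functions being composed are uniformly Lipschitz, and $\|\delta v_k\|_{H^1}\lesssim\|\bp-\bp'\|$ by Theorem~\ref{thm:step}(a). Hence $\|\delta p_t\|+\|\delta v_t\|\lesssim\|\bp-\bp'\|$, and Theorem~\ref{thm:ct}(b) gives $\sup_tW_2(q_t,q_t')\lesssim\|\bp-\bp'\|$ on $\cM^{\rm ct}$.

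Choose $\tilde\bp$ in a countable $L^2$-dense subset of $\cM^{\rm ct}$ so as to minimize $\|\tilde\bp-\hat\bp\|$ up to $1/n$, and let $\hat q_t$ be its solution. Then $\|\tilde\bp-\bp\|\le2\|\hat\bp-\bp\|+1/n$, and the risk bound for $\hat\bp$ in Appendix~\ref{app:upper} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Let $\bd$ be the error of the three density estimates, and put $\epsilon_n=(nh^d)^{-1/2}$. For $0\le\alpha<2$, the bias is $O(h^{s-\alpha})$ in $C^\alpha$, and $h^s=o(n^{-1/2})$. The centered part is a trigonometric polynomial of degree $O(1/h)$. Its coefficients have variance $O(1/n)$, and its supremum is $O_P(\epsilon_n\sqrt{\log n})$ \citep[Section 5.1]{gine2016}. Parseval's identity and Bernstein's inequality for trigonometric polynomials give
\[
\|\bd\|=O_P(\epsilon_n),\qquad\|\bd\|_{H^{-1}}=O_P\big(h\epsilon_n\sqrt{\log n}\big),\qquad\|\bd\|_{C^\alpha}=O_P\big(h^{-\alpha}\epsilon_n\sqrt{\log n}\big).
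\]
Since $\lambda(1+d/2)\le\lambda d<1/2$, the estimates are consistent in $C^\sigma$ for some $\sigma\in(1,2)$. Theorem~\ref{thm:step} therefore applies with probability tending to one. For small enough $\alpha>0$ it gives $\|\delta G\|=O_P(\epsilon_n)$ and
\[
\|\delta G-\cL\bd\|=O_P(h^{-\alpha}\epsilon_n^2\log n)=o_P(n^{-1/2}).
\]
As $H^\ell\subset C^2$ and $\epsilon_n^2=o(n^{-1/2})$, Taylor's formula shows that $\hat q_1-q_1=\mathcal K\bd+o_P(n^{-1/2})$ in $H^{-\ell}$, where
\[
\langle\mathcal K\bd,f\rangle=\int f(G)\,\delta p_0+\int\nabla f(G)\cdot\cL\bd\;p_0.
\]
Because $G_\#p_0=q_1$ is bounded, $\mathcal K$ is bounded from $L^2$ to $H^{-1}$. The bias therefore contributes $o(n^{-1/2})$. Moreover, $\mathcal K$ is Hilbert--Schmidt into $H^{-\ell}$, since $\ell-1>d/2$.

Let $\mathcal K_j$ be the restriction of $\mathcal K$ to the $j$th density, and set
\[
Y_j^h(x)=\sum_{\zeta\in\mathbb Z^d\setminus\{0\}}\eta(h\zeta)\,e^{-2\pi i\zeta\cdot x}\,\mathcal K_j\big(e^{2\pi i\zeta\cdot(\,\cdot\,)}\big).
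\]
The centered part of $\mathcal K\bd$ is the sum over $j$ of the centered sample means of $Y_j^h$. The Hilbert--Schmidt property and dominated convergence show that $Y_j^h$ converges to some $Y_j$ in $L^2(\T;H^{-\ell})$. The sampling densities are bounded, so replacing $Y_j^h$ by $Y_j$ changes these means by $o_P(n^{-1/2})$. The central limit theorem in the Hilbert space $H^{-\ell}$ finishes the proof. \qed

\end{document}
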